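# Learning from Side Information under Arbitrary Bounded Noise: The Degree Tail Decides

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning from pairwise constraints whose error rates are unknown and vary arbitrarily from pair to pair, subject only to an upper bound. Earlier guarantees for recovering the noise-free model need either instance-independent error rates or a growing number of constraints per point. We remove both requirements on random constraint graphs of any constant average degree, and show that the attainable error is governed by the tail of the degree distribution. With $N$ points, the maximum entropy model can be learned at the noise-free rate $N^{-1/2}$, at every noise level, if and only if the tail is heavier than every exponential. A polynomial rate is possible if and only if the tail is at least exponential. For regular lighter tails, including uniformly sampled pairs, the minimax error is $(\rho/(1-\rho))^{(1/2+o(1))\Delta}$, where $\rho$ bounds the error rates and $\Delta$ is the largest degree. The algorithm runs in polynomial time and uses no clean labels, anchor points or smoothness. It needs a weak asymmetry between the classes, which can be dropped for power laws with tail exponent below two.

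## 1. Introduction

Side information usually takes the form of *positive constraints*, which say that two points share a class, and *negative constraints*, which say that they do not. Constraints collected from links or annotators contain errors. Yang et al. (2010) showed that a maximum entropy model can be corrected for these errors, so that with $n$ constraints it is within $O(1/\sqrt n)$ of the model trained on perfect ones. They assume that the error rates are known and do not depend on the points being compared.

This assumption is hard to justify, since some documents are ambiguous and some topics are easily confused. Our subject is **learning from side information with arbitrary bounded noise**, in which each pair has its own unknown error rates. If the pairs are independent, the noise-free model cannot be recovered. However, constraints share points, and so they form a graph. We ask on which sparse graphs the guarantee of Yang et al. survives.

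For $N$ points and $\Theta(N)$ constraints, Theorem 2 gives the following answer.

| Degree distribution | Minimax error |
|---|---|
| bounded degrees, any graph | bounded away from zero |
| regular light tail, e.g. uniformly sampled pairs | $(\rho/(1-\rho))^{(1/2+o(1))\Delta}$ |
| at least exponential tail | $N^{-\Omega(1)}$ |
| heavier than every exponential, e.g. a power law | $O(N^{-1/2})$ at every noise level |

The conditions in the last two rows are necessary as well as sufficient. The average degree can be so small that the graph has no giant component, and a constant fraction of the points have no constraints at all.

The main difficulty is that a constraint compares a point with another point of unknown class, through an unknown channel. We show that the class indicators are nevertheless approximated by a fixed polynomial expression in the link operator, whatever the noise. This expression can be evaluated on average at any constant degree. It supplies references against which other points are compared, and the comparisons are then debiased.

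Section 2 discusses earlier work. Section 3 presents the model, the theorems and the algorithm. Section 4 gives the lower bound, and Section 5 concludes. All proofs are in the supplementary material at the end.

## 2. Related Work

We first discuss pairwise constraints and block models, and then noisy labels and the statistical tools that we borrow.

### 2.1. Learning from Side Information

**Pairwise constraints** Constraints have long been used in metric learning (Xing et al., 2003) and clustering (Basu et al., 2004). Yang et al. (2010) observed that the maximum entropy model sees the labels only through a vector of means, so that it suffices to estimate this vector. We keep their reduction. Dan et al. (2020) and Wu et al. (2021) describe the noise by a fixed transition matrix. Nguyen et al. (2023) allow an unknown confusion matrix when the class posteriors are sufficiently scattered. In these works the noise parameters are the same for all instances.

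**Block models** Semirandom and nonhomogeneous block models allow pair-specific link probabilities (Feige & Kilian, 2001; Guédon & Vershynin, 2016; Moitra et al., 2016; Bhaskara et al., 2024). Their recovery guarantees require a sufficiently large degree, and the error vanishes only as the degree grows. Weng & Feng (2016) and Kitamura & Laage (2024) estimate class probabilities given covariates, also with growing degrees. For homogeneous models, it is known that vertex information helps below the detection threshold (Zhang et al., 2014), and that parameters can be estimated from tree counts (Bickel et al., 2011). Our first stage is a kind of tree count, but its guarantee is uniform over all noise functions.

### 2.2. Learning from Noisy Label Information

Unbiased correction of class-conditional label noise was developed by Natarajan et al. (2013) and Patrini et al. (2016). Our noise condition is that of Massart & Nédélec (2006), applied to pairs. Liu et al. (2023) study identifiability from several noisy labels per instance, and Cheng et al. (2022) study the robustness and calibration of majority votes. A recent preprint (arXiv:2612.48663) gives minimax rates for threshold metrics from few answers per item. In these settings each answer concerns a single item.

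Three tools are borrowed. The randomized telescoping sum is that of Rhee & Glynn (2015). Polynomial approximation, with moment matching for the converse, follows Lepski et al. (1999) and Wu & Yang (2016). The approximation rate of the sign function is due to Eremenko & Yuditskii (2007).

## 3. Learning from Side Information with Arbitrary Bounded Noise

After fixing notation, we define the model given by perfect constraints. We then state when it can be learned from noisy ones, and describe the algorithm.

### 3.1. Notations

The points $u_i=(x_i,z_i)$, $i=1,\dots,N$, are i.i.d. from a law $P$ on $\mathcal X\times\{1,\dots,K\}$, with $K\ge2$. The features $x_i$ are observed and the classes $z_i$ are hidden. We write $U=(X,Z)$ and $U'=(X',Z')$ for independent draws from $P$. Let
$$\eta_k(x)=\Pr(Z=k\mid X=x),\qquad \chi_k(u)=1(z=k),\qquad \chi=(\chi_1,\dots,\chi_K).$$
The true label of a pair is $y=+1$ if its classes agree, and $y=-1$ otherwise.

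Pairs are sampled as in Norros & Reittu (2006). The points have i.i.d. weights $w_i$, independent of the $u_i$ and distributed as a variable $W>0$ with finite mean $\bar w$. Independently for each pair, $\{i,j\}$ is examined $\mathrm{Poisson}(w_iw_j/N)$ times. The *constraint graph* has one edge per examination, and its expected number of edges is $n=(N-1)\bar w^2/2$. Constant $W$ gives uniform sampling of pairs. The degree of point $i$ is asymptotically $\mathrm{Poisson}(\bar w w_i)$, and we measure the tail by
$$H(\ell)=-\ln\Pr(W\ge\ell)\in[0,\infty].$$

Each examination independently returns a label $\widehat y$, which equals $y$ with probability $c_y(x_i,x_j)$. Here $c_+(\cdot,\cdot)$ and $c_-(\cdot,\cdot)$ are unknown symmetric measurable functions. A positive constraint is called a *link*, and $p(u,u')$ is the probability that an examination returns a link.

The learner is given the features, the weights, the law of $W$ and the links. Our algorithms ignore the negative constraints, while our lower bounds allow the learner to see them. When both kinds are observed, the individual weights carry no extra information, since they can be resampled given the constraint graph.

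### 3.2. Learning from Perfect Side Information

Let $\Phi:\mathcal X^2\to\mathbb R^m$ be a feature vector with Euclidean norm $\|\Phi\|\le1$, and let $\gamma>0$. With the $\ell_2$ norm, the generalized maximum entropy model is regularized logistic regression (Yang et al., 2010, Proposition 2). Given unlimited perfect constraints, it predicts $\sigma(\lambda_*^\top\Phi(x,x'))$, where $\sigma$ is the logistic function and
$$\lambda_*=\arg\min_\lambda\ \frac\gamma2\|\lambda\|^2+\mathrm E\ln\big(1+e^{\lambda^\top\Phi(X,X')}\big)-\lambda^\top a,\qquad a=\mathrm E[1(Z=Z')\Phi(X,X')].\tag{1}$$
The *error* of an estimated model is its uniform distance from $\sigma(\lambda_*^\top\Phi)$. The next proposition shows that nearly unbiased pseudo-labels are enough to estimate this model.

**Proposition 1.** *Let $(u_i,h_i)$, $i\le2n'$, be i.i.d. with $u_i\sim P$ and $h_i\in\mathbb R^K$. Suppose that*
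$$\mathrm E\big\|\mathrm E[h\mid u]-\chi(u)\big\|\le b\le1,\qquad \mathrm E\|h\|^2\le v,\qquad 1\le v\le n'.$$
*Solve (1) with averages over the pairs $i\le n'<j$, using $\langle h_i,h_j\rangle$ in place of $1(z_i=z_j)$. The expected error is at most $C(b+\sqrt{v/n'})/\gamma$, for an absolute constant $C$.*

Perfect information has $b=0$ and $v=1$, which gives the benchmark rate $N^{-1/2}$.

### 3.3. Learning from Noisy Side Information

**Assumption 1.** *The learner knows $K$, numbers $c_+,c_-<1$ and $0<\mu\le1/(2K)$, and a family $\mathcal R$ of at most $K'$ subsets of $\mathcal X$, where $K'\ge K$. We assume:*

*(1.a) $c_y(x,x')\ge c_y$ everywhere, and $c:=c_++c_--1>0$.*

*(1.b) The classes can be numbered so that, for each $k$, some $R_k\in\mathcal R$ has $\Pr(X\in R_k)\ge\mu$ and $\eta_k\ge\mu+\max_{j>k}\eta_j$ on $R_k$. An empty maximum is zero.*

Thus the numbers $c_\pm$, which are the exact accuracies in Yang et al. (2010), are only lower bounds here. Condition (1.b) holds if each class is the most likely one, by a margin, on some region. It also holds if the class probabilities are strictly ordered, with margins, on a single region. Unequal class sizes with useless features are an example. The learner is not told which regions work. Note that (1.b) implies $\Pr(Z=k)\ge\mu^2$.

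Let $\varepsilon_N$ be the infimum of all $\varepsilon$ such that some estimator has error at most $\varepsilon$, with probability at least $0.9$, on every instance satisfying Assumption 1. Constants may depend on $K,K',c_\pm,\mu,\gamma$ and the law of $W$. They never depend on $\mathcal X$, $\Phi$, $P$ or the noise functions.

**Theorem 2.** *Under Assumption 1, the following hold.*

*(a) For every law of $W$, $\varepsilon_N\to0$. If instead the constraint graph is any graph of bounded degree, chosen independently of the points, then $\varepsilon_N$ is bounded away from zero.*

*(b) Let $c_+=c_-=1-\rho$, and let $H(\ell)/\ell$ be nondecreasing with limit $\infty$. If $\Delta_N$ is a median of the largest degree, then*
$$\varepsilon_N=\Big(\frac{\rho}{1-\rho}\Big)^{(1/2+o(1))\Delta_N}.$$
*For uniformly sampled pairs, $\Delta_N\sim\ln N/\ln\ln N$.*

*(c) For any fixed $c_\pm$, we have $\varepsilon_N\le N^{-\Omega(1)}$ if and only if $H(\ell)=O(\ell)$.*

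*(d) We have $\varepsilon_N=O(N^{-1/2})$ for every admissible $c_\pm$ if and only if $H(\ell)=o(\ell)$.*

*The upper bounds are attained in time polynomial in $N$ and $m$, given evaluations of $\Phi$, of $H$ and of membership in the regions.*

At the same average degree, uniform sampling therefore gives only the rate $N^{-\Theta(1/\ln\ln N)}$, while a power law gives $N^{-1/2}$. The next theorem explains the role of (1.b).

**Theorem 3.** *Replace (1.b) by the condition $\Pr(Z=k)\ge\mu^2$ for all $k$. If $\ell^2\Pr(W\ge\ell)$ is unbounded, the upper bounds in Theorem 2(a), (c) and (d) still hold. If $\mathrm EW^2<\infty$ and $K\ge3$, then for $c_+=c_-$ close enough to $1/2$ the minimax error is bounded away from zero.*

Yang et al. (2010) obtain an error of order $1/(\gamma c\sqrt n)$. If the sampling weights can be chosen, this dependence on the noise level is also retained.

**Theorem 4.** *Under Assumption 1, there is a law of $W$ such that, for all large $N$,*
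$$\varepsilon_N\le\frac{C\sqrt K}{\mu^2}\cdot\frac1{\gamma c\sqrt n},$$
*where $C$ is an absolute constant.*

### 3.4. Algorithm and Analysis

**Class indicators from the link operator** Put $\theta=(1+c_+-c_-)/2$. By (1.a), $p-\theta\ge c/2$ on pairs of the same class, and $p-\theta\le-c/2$ on the other pairs. Define
$$Sf(u)=\mathrm E[p(u,U')f(U')],\qquad Tf=Sf-\theta\,\mathrm Ef .$$
Then
$$T\chi_k\ge c\mu^2/2\ \text{ on class }k,\qquad T\chi_k\le-c\mu^2/2\ \text{ elsewhere.}\tag{2}$$
Take regions $R_1,\dots,R_{K-1}\in\mathcal R$, an integer $q$, and a polynomial $G$ that maps $[-1,1]$ into $[0,1]$. Starting from $r_1=1$, set, for $k<K$,
$$g_k=1_{R_k}\,(S1_{R_k})^q\,r_k,\qquad f_k=r_k\,G(Tg_k),\qquad r_{k+1}=r_k-f_k,\tag{3}$$
and let $f_K=r_K$. The vector $f=(f_1,\dots,f_K)$ always lies in the probability simplex.

**Lemma 5.** *For each $\delta>0$ there are $q$ and $G$, depending only on $\delta,K,c,\mu$, such that the regions in (1.b) give $f_z(u)\ge1-K\delta$ for every $u=(x,z)$.*

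The reason is that, at any fixed $x$, a point links into $R_k$ more often if its class is $k$ than if it has a later class. The $q$th power amplifies this advantage, and the factor $r_k$ removes the earlier classes.

**References** A *reference* is a set $V$ of $\Omega(N)$ points, all of weight at least a constant $w_0$, with computed marks $m_i\in[-B,B]$ for a constant $B\ge1$. Put
$$\omega=\frac{w_0|V|}N,\qquad M=\frac1{|V|}\sum_{i\in V}m_i,\qquad A(u)=\frac1{|V|}\sum_{i\in V}p(u,u_i)m_i .$$
The reference has *accuracy $\delta$ for a function $\varphi$* if $|M-\mathrm E\varphi|\le\delta$, and $|A(u)-S\varphi(u)|\le\delta$ outside an *exceptional set* of $P$-measure $e^{-\Omega(N)}$. Individual marks may be very noisy.

A *fresh* point $u$, meaning one not used to build the reference, can estimate $A(u)$ as follows. Let $w$ be its weight. Keep each link to $i\in V$ with probability $w_0/w_i$, and give it a uniform time in $[0,w]$. The result is distributed as the restriction to $[0,w]$ of a Poisson process on $V\times[0,\infty)$. This process has rate $w_0p(u,u_i)/N$ at $i$ and is independent of $w$.

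Consider the links with time at most $\ell$. Sum the products of marks over all ordered $q$-tuples of distinct links, and divide by $(\omega\ell)^q$. Call the result $\widehat A_q(\ell)$. It is observable when $w\ge\ell$, and
$$\mathrm E[\widehat A_q(\ell)\mid u]=A(u)^q,\qquad \mathrm E[\widehat A_q(\ell)^2\mid u]\le B^{2q}\Big(1+\frac q{\omega\ell}\Big)^q.\tag{4}$$
The identity is the Poisson factorial moment formula. For the inequality, the number of links is dominated by a Poisson variable of mean $\nu=\omega\ell$. The $q$th falling factorial of that variable has second moment $\sum_i\binom qi^2i!\,\nu^{2q-i}\le\nu^{2q}(1+q/\nu)^q$.

**Lemma 6.** *Fix $\delta>0$ and $w_0>0$ with $\Pr(W\ge w_0)\ge1/2$. From the first half of the points, with probability $1-o(1)$, one can compute references of accuracy $\delta$ for $\chi_1,\dots,\chi_K$, in some order. Their constants depend on the law of $W$ only through $w_0$.*

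The order of the classes does not affect Proposition 1.

**Pseudo-labels** Using the reference for $\chi_k$, define the vote $F_k(\ell)=1\{\widehat A_1(\ell)>\theta M\}$, with $F_k(0)=0$. For a spacing $s>0$, set
$$h_k=\sum_{\ell=1}^L1(w\ge s\ell)\,e^{H(s\ell)}\big(F_k(s\ell)-F_k(s\ell-s)\big).\tag{5}$$
Here the few heavy points correct the bias of the many light ones.

For light tails we use polynomials instead. Let $\mathcal E_L(t)$ be the least uniform error with which a polynomial of degree at most $L$ approximates the sign function on $[-1,-t]\cup[t,1]$. Theorem 1 of Eremenko & Yuditskii (2007) states that, for $0<t<1$,
$$\lim_{j\to\infty}\sqrt j\Big(\frac{1+t}{1-t}\Big)^j\mathcal E_{2j+1}(t)=\frac{1-t}{\sqrt{\pi t}}.$$
In particular,
$$\mathcal E_L(t)=\exp\{-(1+o(1))L\operatorname{artanh}t\}.\tag{6}$$
The cost of degree $L$ is measured by
$$\Lambda(L)=\inf_{\ell>0}\{H(\ell)+L\ln(1+L/\ell)\}.$$

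**Proposition 7.** *Condition on references for $\chi_1,\dots,\chi_K$. Let $1\le L=O(\ln N)$, and let $N$ be large. Fresh points have i.i.d. pseudo-labels with the following bias $b$ and second moment $v$.*

*(i) Suppose that the accuracy is $c\mu^2/8$ and $H(sL)<\infty$. Let $\kappa$ be the least value of $\omega c^2\mu^4/(64B^2)$ among the references. Then (5) has*
$$b\le3Ke^{-\kappa sL},\qquad \sqrt v\le\sqrt{6K}\sum_{\ell=1}^Le^{(H(s\ell)-\kappa s(\ell-1))/2}.$$

*(ii) Fix $0<c'<c/(1+|c_+-c_-|)$. If the accuracy is a small enough constant, there are pseudo-labels with*
$$b\le K\mathcal E_L(c')+e^{-\Omega(N)},\qquad v\le e^{\Lambda(L)+O(L)}.$$

## 4. Lower Bound

All the lower bounds in Theorem 2 follow from one statement about arbitrary graphs. Put $\bar c=2\max(c_+,c_-)-1\in(0,1)$.

**Proposition 8.** *There is an integer $r\ge1$, depending only on $\bar c$, with the following property. Take any fixed or random constraint graph that is independent of the points. Select each point independently with probability $\alpha\le1/2$. Define the load of a point as its number of edges, where an edge leading to a selected point counts $r$ times. If all loads are at most $L$ with probability at least $1/2$, then*
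$$\varepsilon_N\ge\alpha\,\mathcal E_L(\bar c)/C,$$
*where $C$ depends only on $K$ and $\gamma$.*

The hard instances have a known pure region for every class. Anchor points would therefore not improve the rates in Theorem 2.

## 5. Conclusions

The maximum entropy model of perfect side information can be learned from a constant average number of constraints per point, under arbitrary bounded noise. The tail of the degree distribution determines whether the error decays at the noise-free rate, polynomially, or more slowly.

Our setting uses more structure on the pairs than that of Yang et al. (2010): the labels come from classes, and the sampling weights are independent of the points. The results are asymptotic, and the constants in Lemma 6 are large. We have not determined the exact exponent for exponential tails, or the analogue of Theorem 2(b) for $c_+\ne c_-$.

## References

Basu, S., Bilenko, M., and Mooney, R. J. A probabilistic framework for semi-supervised clustering. In *KDD*, 2004.

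Bhaskara, A., Jha, A. V., Kapralov, M., Manoj, N. S., Mazzali, D., and Wrzos-Kaminska, W. On the robustness of spectral algorithms for semirandom stochastic block models. arXiv:2412.14315, 2024.

Bickel, P. J., Chen, A., and Levina, E. The method of moments and degree distributions for network models. *Ann. Statist.*, 39, 2011.

Cheng, C., Asi, H., and Duchi, J. How many labelers do you have? A closer look at gold-standard labels. arXiv:2206.12041, 2022.

Dan, S., Bao, H., and Sugiyama, M. Learning from noisy similar and dissimilar data. arXiv:2002.00995, 2020.

Eremenko, A. and Yuditskii, P. Uniform approximation of sgn x by polynomials and entire functions. *J. Anal. Math.*, 101, 2007.

*Estimating majority-vote accuracy and other threshold metrics from few answers: Minimax rates.* arXiv:2612.48663.

Feige, U. and Kilian, J. Heuristics for semirandom graph problems. *JCSS*, 63, 2001.

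Guédon, O. and Vershynin, R. Community detection in sparse networks via Grothendieck's inequality. *Probab. Theory Relat. Fields*, 165, 2016.

Kitamura, Y. and Laage, L. Estimating stochastic block models in the presence of covariates. arXiv:2402.16322, 2024.

Lepski, O., Nemirovski, A., and Spokoiny, V. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields*, 113, 1999.

Liu, Y., Cheng, H., and Zhang, K. Identifiability of label noise transition matrix. In *ICML*, 2023.

Massart, P. and Nédélec, É. Risk bounds for statistical learning. *Ann. Statist.*, 34, 2006.

Moitra, A., Perry, W., and Wein, A. S. How robust are reconstruction thresholds for community detection? In *STOC*, 2016.

Mossel, E., Neeman, J., and Sly, A. Reconstruction and estimation in the planted partition model. *Probab. Theory Relat. Fields*, 162, 2015.

Natarajan, N., Dhillon, I. S., Ravikumar, P., and Tewari, A. Learning with noisy labels. In *NIPS*, 2013.

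Nguyen, T., Ibrahim, S., and Fu, X. Deep clustering with incomplete noisy pairwise annotations: A geometric regularization approach. In *ICML*, 2023.

Norros, I. and Reittu, H. On a conditionally Poissonian graph process. *Adv. Appl. Probab.*, 38, 2006.

Patrini, G., Nielsen, F., Nock, R., and Carioni, M. Loss factorization, weakly supervised learning and label noise robustness. In *ICML*, 2016.

Rhee, C.-H. and Glynn, P. W. Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 63, 2015.

Weng, H. and Feng, Y. Community detection with nodal information. arXiv:1610.09735, 2016.

Wu, S., Xia, X., Liu, T., Han, B., Gong, M., Wang, N., Liu, H., and Niu, G. Class2Simi: A noise reduction perspective on learning with noisy labels. In *ICML*, 2021.

Wu, Y. and Yang, P. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 62, 2016.

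Xing, E. P., Ng, A. Y., Jordan, M. I., and Russell, S. Distance metric learning, with application to clustering with side-information. In *NIPS*, 2003.

Yang, T., Jin, R., and Jain, A. K. Learning from noisy side information by generalized maximum entropy model. In *ICML*, 2010.

Zhang, P., Moore, C., and Zdeborová, L. Phase transitions in semisupervised clustering of sparse networks. arXiv:1404.7789, 2014.

## Supplementary Material

### A. Proof of Proposition 1

Let $\widehat a$ be the average of $\langle h_i,h_j\rangle\Phi(x_i,x_j)$. Since $\langle\chi(u),\chi(u')\rangle=1(z=z')$, we have $\|\mathrm E\widehat a-a\|\le2b+b^2$.

Each summand has second moment at most $v^2$. Its conditional mean given one endpoint has second moment at most $v(1+b)^2\le4v$. Summands with no common endpoint are independent. Hence
$$\mathrm E\|\widehat a-\mathrm E\widehat a\|^2\le8v/n'+(v/n')^2\le9v/n'.$$
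In the same way, the average of $\sigma(\lambda_*^\top\Phi)\Phi$ has variance $O(1/n')$. The gradient of the empirical objective at $\lambda_*$ therefore has expected norm $O(b+\sqrt{v/n'})$. By strong convexity, $\|\widehat\lambda-\lambda_*\|$ is at most the norm of that gradient divided by $\gamma$. Finally, $\sigma$ is $1/4$-Lipschitz and $\|\Phi\|\le1$. ∎

### B. Proof of Lemma 5

Put $\zeta=c\mu^2$. Choose $q$ with $K(1-\zeta)^q\le c/16$, and put $\zeta_1=\mu^2\zeta^q$. We may assume that $\delta\le\min\{c\zeta_1/16,\,1/(2K)\}$. By the Weierstrass theorem, we can choose $G$ with $G\le\delta$ on $[-1,-c\zeta_1/8]$ and $G\ge1-\delta$ on $[c\zeta_1/8,1]$.

Write $\psi_k=G(Tg_k)$, so that $r_k=\prod_{j<k}(1-\psi_j)$. We prove by induction on $k<K$ that $|\psi_k-\chi_k|\le\delta$ everywhere.

Let $t=S1_{R_k}$. Explicitly,
$$t(x,j)=\mathrm E\Big[1_{R_k}(X')\big\{1-c_-(x,X')+\big(c_+(x,X')+c_-(x,X')-1\big)\eta_j(X')\big\}\Big].$$
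For $j>k$, Assumption 1 gives $t(x,k)-t(x,j)\ge\zeta$. Since $0\le t\le1$, it follows that $t(x,k)\ge\zeta$ and $t(x,j)\le(1-\zeta)t(x,k)$. Also, $\eta_k\ge\mu$ and $\eta_k\ge\eta_j$ on $R_k$. Therefore
$$\Gamma:=\mathrm E[1_{R_k}t^q\chi_k]\ge\zeta_1,\qquad \sum_{j>k}\mathrm E[1_{R_k}t^q\chi_j]\le K(1-\zeta)^q\,\Gamma\le c\Gamma/16 .$$

By the induction hypothesis, $r_k\le\delta$ on the classes before $k$, and $r_k\ge1/2$ on class $k$. Thus
$$\mathrm E[g_k\chi_k]\ge\Gamma/2,\qquad \mathrm E[g_k(1-\chi_k)]\le\delta+c\Gamma/16\le c\Gamma/8 .$$
Since $|p-\theta|\le1$, on class $k$ we obtain
$$Tg_k\ge(c/2)(\Gamma/2)-c\Gamma/8\ge c\zeta_1/8.$$
On every other class, the same calculation gives $Tg_k\le-c\zeta_1/8$. This completes the induction. It follows that $f_z(u)\ge(1-\delta)^K\ge1-K\delta$. ∎

### C. Proof of Lemma 6

We use two facts.

**Fact 1.** *Suppose that the pairs $(u_i,m_i)$, $i\in V$, are i.i.d. with $u_i\sim P$, $|m_i|\le B$ and $|V|=\Omega(N)$. If $\mathrm E|\mathrm E[m\mid u]-\varphi(u)|\le\delta/2$, then the reference has accuracy $\delta$ for $\varphi$ with probability $1-o(1)$.*

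For each fixed $u$, the mean of $A(u)$ is within $\delta/2$ of $S\varphi(u)$. By Hoeffding's inequality, $|A(u)-S\varphi(u)|>\delta$ has probability $e^{-\Omega(N)}$, uniformly in $u$. Integrating over $u$ and applying Markov's inequality bounds the measure of the exceptional set. Hoeffding's inequality also handles $M$.

**Fact 2.** *Suppose that every class has mass at least $\pi$, and let $f$ take values in the simplex. Define its pair error by $e(f)=\mathrm E|1(Z=Z')-\langle f(U),f(U')\rangle|$. If $e(f)\le\delta\pi^2$ with $\delta<1/3$, then $\mathrm E|f_k-\chi_k|\le\delta$ for all $k$, after a permutation of coordinates.*

To see this, let $v_k=\mathrm E[f\mid Z=k]$. Then $|\langle v_j,v_k\rangle-1(j=k)|\le\delta$. The largest coordinate of $v_k$ is at least $\|v_k\|^2\ge1-\delta$. Different classes have their largest coordinates in different positions, because $(1-\delta)^2>\delta$. After a permutation, $\mathrm E[1-f_Z(U)]\le\delta$, and $|f_k-\chi_k|\le1-f_z$ pointwise.

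*Building references.* For every tuple in $\mathcal R^{K-1}$, list the functions $1_{R_k}$, $g_k$ and $f_k$ of (3), together with $\sum_kf_kTf_k$. This gives a list $\varphi_1,\dots,\varphi_d$ of bounded length, with values in $[-1,1]$. We can order it so that each $\varphi_j$ is a fixed polynomial $Q_j$ in the region indicators and in $S\varphi_i(u)$ and $\mathrm E\varphi_i$ for $i<j$.

Choose $0<\delta_0\le\dots\le\delta_d=\delta$ backwards, so that changing arguments in $[-1,1]$ by at most $\delta_{j-1}$ changes $Q_j$ by at most $\delta_j/6$. With probability $1-o(1)$, the first half of the points contains disjoint sets $V_1,\dots,V_d$, each consisting of $\lfloor N/(5d)\rfloor$ points of weight at least $w_0$. We choose them using the weights only. We make $V_j$ a reference of accuracy $\delta_j$ for $\varphi_j$, by induction on $j$.

For a point $u$ of $V_j$, expand $Q_j$ into monomials. Replace $\mathrm E\varphi_i$ by the value $M$ of $V_i$, and replace each power $(S\varphi_i(u))^q$ by the statistic $\widehat A_q(w_0)$ of $V_i$. Call the result $\widetilde m$.

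Links to different sets are conditionally independent. By (4), $\mathrm E[\widetilde m\mid u]$ equals $Q_j$ evaluated at the earlier values $A(u)$ and $M$. It is thus within $\delta_j/6$ of $\varphi_j(u)$ outside the exceptional sets, and it is bounded everywhere. Also by (4), $\mathrm E[\widetilde m^2\mid u]\le C_j$ for a constant $C_j\ge1$.

Let the mark $m$ be $\widetilde m$ clipped to $[-6C_j/\delta_j,\,6C_j/\delta_j]$. Clipping changes the conditional mean by at most $\delta_j/6$. Given the earlier sets and their marks, the pairs $(u,m)$ in $V_j$ are i.i.d., and
$$\mathrm E|\mathrm E[m\mid u]-\varphi_j(u)|\le\delta_j/3+o(1).$$
Fact 1 completes the induction.

*Choosing the regions.* Define
$$J(f)=\sum_k\mathrm E[f_kTf_k]=\mathrm E\big[(p(U,U')-\theta)\langle f(U),f(U')\rangle\big].$$
The sign pattern of $p-\theta$ gives
$$J(\chi)-J(f)=\mathrm E\big[\,|p-\theta|\cdot|1(Z=Z')-\langle f(U),f(U')\rangle|\,\big].$$
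This quantity lies between $(c/2)e(f)$ and $e(f)$. By Lemma 5, some tuple has $e(f)\le2K\delta$.

For each tuple, the value $M$ of the reference for $\sum_kf_kTf_k$ estimates $J(f)$ to within $\delta$. Select the tuple with the largest estimate. It satisfies $J(\chi)-J(f)\le(2K+2)\delta$, so $e(f)\le6K\delta/c$. By Fact 2, for small $\delta$ its references for the $f_k$ have accuracy $\delta+6K\delta/(c\mu^4)$ for the $\chi_k$, in some order. Rescaling $\delta$ proves the lemma. ∎

### D. Proof of Proposition 7

*(i)* Outside the exceptional set, $A(u)-\theta M$ is within $c\mu^2/4$ of $T\chi_k(u)$. By (2), a wrong vote then requires $|\widehat A_1(\ell)-A(u)|\ge c\mu^2/4$. The variable $\omega\ell\widehat A_1(\ell)$ is compound Poisson, with intensity at most $\omega\ell$ and jumps at most $B$ in absolute value. Bernstein's inequality gives
$$\Pr\big(F_k(\ell)\ne\chi_k(U)\big)\le2e^{-\kappa\ell}+e^{-\Omega(N)}\le3e^{-\kappa\ell}\qquad\text{for }\ell=O(\ln N).\tag{7}$$

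The weight is independent of $u$ and of the extended Poisson process. Hence (5) telescopes in expectation, and $\mathrm E[h_k\mid u]=\mathrm E[F_k(sL)\mid u]$. Together with (7), this bounds $b$.

Two consecutive votes differ only if one of them is wrong. The $\ell$th term of (5) therefore has second moment at most $6e^{H(s\ell)-\kappa s(\ell-1)}$, a bound that also holds for $\ell=1$. Minkowski's inequality gives the bound on $v$.

*(ii)* Put $\bar\theta=\max(\theta,1-\theta)=(1+|c_+-c_-|)/2$. The function
$$T\chi_k(u)/\mathrm E\chi_k=\mathrm E[p(u,U')-\theta\mid Z'=k]$$
has absolute value in $[c/2,\bar\theta]$, and it is positive exactly on class $k$. Choose $\delta>0$ with $(c/2-\delta)/(\bar\theta+\delta)\ge c'$, and define
$$t(u)=\frac{A(u)/M-\theta}{\bar\theta+\delta}.$$
If the reference is accurate enough, then $M\ge\mu^2/2$. Moreover, outside the exceptional set, $c'\le|t(u)|\le1$ and $t(u)$ is positive exactly on class $k$.

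Let $G_L$ attain $\mathcal E_L(c')$, and expand
$$\tfrac12\big(1+G_L(t(u))\big)=\sum_{q\le L}a_qA(u)^q.$$
Since $|G_L|\le2$ on $[c',1]$, its Chebyshev expansion on that interval shows that $\sum_q|a_q|\le e^{O(L)}$. Choose $\ell$ that attains the infimum $\Lambda(L)$ to within $1$, and set
$$h_k=1(w\ge\ell)\,e^{H(\ell)}\sum_qa_q\widehat A_q(\ell).$$
By (4), its conditional mean is within $\mathcal E_L(c')$ of $\chi_k$ outside the exceptional set. On that set the conditional mean is at most $e^{O(L)}$ in absolute value, which contributes $e^{-\Omega(N)}$ to $b$. Also by (4),
$$\mathrm Eh_k^2\le e^{H(\ell)+O(L)}(1+L/\ell)^L\le e^{\Lambda(L)+O(L)}.\qquad∎$$

### E. Proof of Proposition 8

*Two priors.* By the Hahn–Banach and Riesz theorems, there is a signed measure on $[-1,-\bar c]\cup[\bar c,1]$ of total variation $1$ that annihilates all polynomials of degree at most $L$ and gives the sign function the integral $\mathcal E_L(\bar c)$. Double its positive and negative parts. This gives probability measures $\nu_1,\nu_0$ with the same first $L$ moments, such that
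$$\nu_1(t>0)-\nu_0(t>0)=\mathcal E_L(\bar c).$$

*The classes.* Let $X$ be uniform on $[0,1]$. Divide $[0,1/2)$ into equal intervals $R_1,\dots,R_K$, and give $R_k$ class $k$. Then (1.b) holds with $\mathcal R=\{R_1,\dots,R_K\}$.

The selected points are those in $I=[1/2,1/2+\alpha)$. Divide $I$ into $Q$ equal cells. Under prior $j\in\{0,1\}$, each cell receives an independent value $t\sim\nu_j$. Its class is $1$ if $t>0$, and $2$ otherwise. The rest of $[0,1]$ has class $1$.

*The noise.* A *sign* of a point in $I$ is an independent $\pm1$ variable with mean $t$. Choose an odd $r$ such that, whenever $|t|\ge\bar c$, the majority of $r$ signs differs from $\operatorname{sgn}t$ with probability at most $(1-\bar c)/4$. Answer the examinations as follows.

- If both points lie in $I$, return the product of two majorities, each of $r$ new signs from one of the points.
- If exactly one point lies in $I$ and the other has class $1$, return a new sign of the first point. If the other has class $2$, return the negative of a new sign.
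- In all remaining cases, answer correctly.

Every answer is correct with probability at least $(1+\bar c)/2=\max(c_+,c_-)$. For fixed cell values, this probability is a function of the two feature values. Thus (1.a) holds.

*Indistinguishability.* The graph, the weights and the features have the same law under both priors, so condition on them. Suppose that all loads are at most $L$, and that the selected points occupy distinct cells. The labels are then a fixed function of $L$ signs from each selected point. These sign sequences are independent across points, and their laws depend only on the first $L$ moments of $\nu_j$. The total variation distance between the two laws of the data is therefore at most $1/2+N^2/Q$.

*Separation.* Let $\Phi=1$ if one point lies in $I$ and the other in $R_1$, and let $\Phi=0$ otherwise. Then $\lambda_*$ solves $\gamma\lambda+(\alpha/K)\sigma(\lambda)=a$, and $|\lambda_*|\le1/\gamma$. Hence $\sigma(\lambda_*)$ increases with $a$ at rate at least $\sigma'(1/\gamma)/(\gamma+1)$.

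As $Q\to\infty$, the value of $a$ under prior $j$ converges in probability to $(\alpha/K)\nu_j(t>0)$. The two limiting values of $\sigma(\lambda_*)$ thus differ by at least $\alpha\mathcal E_L(\bar c)/C'$, where $C'$ depends only on $K$ and $\gamma$. An estimator with error below a third of this gap, with probability $0.9$, would give a test whose two error probabilities sum to at most $0.2+o(1)$. This contradicts the bound on total variation. ∎

### F. Proof of Theorem 2

For the upper bounds, apply Lemma 6, and use Proposition 7 on the second half of the points. Then apply Proposition 1 and Markov's inequality. Each $\widehat A_q$ is a multiple of an elementary symmetric polynomial in the marks, and the objective in (1) is strongly convex. The running time is therefore polynomial.

**Part (a).** Taking $\ell=w_0$ shows that $\Lambda(L)\le L\ln L+O(L)$ for every $W$. With $L=\lfloor\ln N/(2\ln\ln N)\rfloor$, Proposition 7(ii) gives $b\to0$ and $v\le N^{1/2+o(1)}$. Hence $\varepsilon_N\to0$.

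If all degrees are at most $D$, apply Proposition 8 with $\alpha=1/2$ and $L=rD$.

**Part (b).** We first locate the largest degree. The hypothesis gives $H(t\ell)\le tH(\ell)$ for $0<t\le1$, and hence $\Lambda(tL)\le t\Lambda(L)$. Splitting the infimum at $\ell=tL$ gives
$$\Lambda(L)\ge\min\{L\ln(1/t),\,H(tL)\}$$
for every fixed $t\in(0,1)$. Thus $\Lambda(L)/L\to\infty$.

Let $D=\sup\{L:\Lambda(L)\le\ln N\}$. By these properties and part (a), we have $D=o(\ln N)$ and $D\ge(1-o(1))\ln N/\ln\ln N$. Moreover, for fixed $\delta\in(0,1)$,
$$\Lambda((1-\delta)D)\le(1-\delta)\ln N,\qquad\Lambda((1+\delta)D)\ge(1+\delta)\ln N.\tag{8}$$

We claim that, for fixed $\beta>0$ and integer $L\to\infty$,
$$\Pr(\mathrm{Poisson}(\beta W)\ge L)=e^{-\Lambda(L)+O(L)}.\tag{9}$$
Given $W$, this probability lies between $(1-e^{-\beta W/L})^L$ and $\min\{1,(e\beta W/L)^L\}$. Both bounds equal $e^{O(L)}Y$, uniformly in $W$, where $Y=(W/(W+L))^L$. By the definition of $\Lambda$, we have $\sup_yy\Pr(Y\ge y)=e^{-\Lambda(L)}$. Since $Y\le1$, integrating the tail gives
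$$e^{-\Lambda(L)}\le\mathrm EY\le(1+\Lambda(L))e^{-\Lambda(L)}.$$
This proves (9).

With probability $1-o(1)$, the total weight is at most $2\bar wN$, and the weight of the first half is at least $\bar wN/4$. By (8), (9) and a union bound, all degrees are at most $(1+\delta)D$ with probability $1-o(1)$. Given the weights of the first half, the degrees from the second half into the first are i.i.d. Each is at least $\lfloor(1-\delta)D\rfloor$ with probability at least $N^{-1+\delta-o(1)}$, so with probability $1-o(1)$ some degree is that large. Hence $\Delta_N\sim D$. For constant $W=w$, we have $\Lambda(L)=L\ln(1+L/w)$, which gives $D\sim\ln N/\ln\ln N$.

For the upper bound, use Proposition 7(ii) with any $c'<c$ and $L=\lfloor(1-\delta)D\rfloor$. By (8), $v\le N^{1-\delta+o(1)}$. Since $D=o(\ln N)$, the bias dominates, and (6) gives
$$\varepsilon_N\le\exp\{-(1-\delta-o(1))D\operatorname{artanh}c'\}.$$

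For the lower bound, take $\alpha=e^{-\sqrt D}$. By Markov's inequality, the selected points have total weight at most $\sqrt\alpha\,\bar wN$ with probability $1-o(1)$. Also, $\sum_{j\ne i}w_j\ge\bar wN/2$ for all $i$ with probability $1-o(1)$. Condition on such weights and such a selection. Given the degree of a point, its edges lead to selected points independently, each with probability at most $2\sqrt\alpha$. The probability that it has degree at most $2D$ and more than $\delta D/r$ such edges is at most
$$2^{2D}(2\sqrt\alpha)^{\delta D/r}=e^{-\Omega(D^{3/2})}=o(1/N).$$
So all loads are at most $(1+2\delta)D$ with probability $1-o(1)$. Here $\bar c=c$, and Proposition 8 gives
$$\varepsilon_N\ge\exp\{-(1+2\delta+o(1))D\operatorname{artanh}c\}.$$
Let $\delta\to0$ and $c'\to c$. Since $c=1-2\rho$, we have $\operatorname{artanh}c=\frac12\ln\frac{1-\rho}\rho$, which proves (b).

**Parts (c) and (d), sufficiency.** Use Proposition 7(i) with $s=1$.

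If $H(\ell)\le C\ell$ for $\ell\ge1$, take $L=\lfloor\ln N/(2C)\rfloor$. Then $v=O(\sqrt N)$ and $b=O(N^{-\kappa/(2C)})$, so the rate is polynomial.

If $H(\ell)=o(\ell)$, the series bounding $\sqrt v$ converges. Taking $L=\lceil\ln N/\kappa\rceil$ gives $v=O(1)$ and $b=O(1/N)$, so $\varepsilon_N=O(N^{-1/2})$.

**Parts (c) and (d), necessity.** Suppose that $H(\ell)\ge\tau\ell$ for some $\tau>0$ and arbitrarily large $\ell$. For such an $\ell$, take $N=\lfloor e^{\tau\ell}/4\rfloor$. Fix $t\ge1$, and put $\alpha=e^{-rt}$.

With probability at least $3/4-o(1)$, all weights are below $\ell$, their total is at most $2\bar wN$, and the selected points have total weight at most $2\alpha\bar wN$. Given such weights and such a selection, every load satisfies
$$\mathrm E\,e^{t\cdot\mathrm{load}}\le\exp\{2\bar w\ell(e^t-1)+2\bar w\ell\alpha(e^{rt}-1)\}\le\exp(2\bar w\ell e^t).$$
So all loads are at most $L=\lceil(2\bar w\ell e^t+2\ln N)/t\rceil$, except with conditional probability $1/N$. Since $\ell\sim\ln N/\tau$, Proposition 8 and (6) give
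$$\liminf_{N\to\infty}\frac{\ln(1/\varepsilon_N)}{\ln N}\le\frac{2+2\bar we^t/\tau}{t}\operatorname{artanh}\bar c.\tag{10}$$

If $H(\ell)$ is not $O(\ell)$, then (10) holds for every $\tau$. Letting $\tau\to\infty$ and then $t\to\infty$ rules out every polynomial rate.

If $H(\ell)$ is not $o(\ell)$, then (10) holds for some $\tau>0$. Take $t=1$, and take $c_+=c_-$ close enough to $1/2$ that the right side is below $1/2$. Then $\varepsilon_N$ is not $O(N^{-1/2})$. ∎

### G. Proof of Theorem 3

*Upper bound.* It suffices to replace Lemma 6. We apply the method of Guédon & Vershynin (2016) to the heavy points.

With probability $1-o(1)$, the first half contains a set $V$ of $n_0=\lfloor N\Pr(W\ge w_0)/3\rfloor$ points of weight at least $w_0$. By hypothesis, we can choose $w_0$ so that $\nu=w_0^2n_0/N$ exceeds any given constant. Keep each link inside $V$ with probability $w_0^2/(w_iw_j)$. Given the points, the retained counts $n_{ij}$ are independent $\mathrm{Poisson}(\nu p(u_i,u_j)/n_0)$ variables.

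For $i\ne j$, put $Y_{ij}=n_0n_{ij}/\nu-\theta$ and $Y^*_{ij}=p(u_i,u_j)-\theta$, and set both diagonals to zero. Bernstein's inequality and a union bound over the $4^{n_0}$ pairs of sign vectors give, with probability $1-o(1)$,
$$\max_{\xi,\xi'\in\{\pm1\}^{n_0}}\xi^\top(Y-Y^*)\xi'\le Cn_0^2/\sqrt\nu .$$
By Grothendieck's inequality, $|\langle Y-Y^*,\Xi\rangle|\le2Cn_0^2/\sqrt\nu$ for every positive semidefinite $\Xi$ with unit diagonal.

Let $\widehat\Xi$ maximize $\langle Y,\Xi\rangle$ over such matrices with nonnegative entries, and let $\Xi^*_{ij}=1(z_i=z_j)$. Then
$$\frac c2\sum_{i,j}|\widehat\Xi_{ij}-\Xi^*_{ij}|\le\langle Y^*,\Xi^*-\widehat\Xi\rangle\le4Cn_0^2/\sqrt\nu .$$
So the average entrywise error can be made at most any prescribed $\delta>0$.

With probability $1-o(1)$, every class occupies at least a fraction $\mu^2/2$ of $V$. It then contains a row of $\widehat\Xi$ with average error at most $2\delta/\mu^2$. Assigning each point to the largest of its entries in these $K$ rows mislabels a fraction at most $2K\delta/\mu^2$.

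Try all $n_0^K$ choices of rows, and keep the labeling whose same-class matrix is closest to $\widehat\Xi$ in entrywise $\ell_1$ distance. Its pair error on $V$ is $O(\delta)$. By Fact 2, applied to the empirical law, it mislabels a fraction $O(\delta)$ up to a permutation.

Use the indicators of this labeling as marks. Fact 1 applies to the true indicators. Changing a fraction $O(\delta)$ of the marks changes $A$ and $M$ by $O(\delta)$, so we obtain the required references.

*Lower bound.* We use a second moment argument over cycles, in the manner of Mossel et al. (2015). Let $c_\pm=p_0=(1+c)/2$, with $c\le1/3$. Divide $\mathcal X$ into $K-1$ regions of equal mass. In instance $j\in\{1,2\}$, region $j$ is split into two classes by a fair coin independent of $x$. Every other region is one class.

Inside region $j$, the link probability is $p_0+c$ for equal classes and $p_0-c$ for different classes. Inside region $3-j$ it is $p_0$. All other answers are correct. Both instances satisfy (1.a) and the condition on class masses.

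Condition on the graph and the features. Compare instance $j$ with the law under which all examinations inside region $1$ or inside region $2$ give independent links with probability $p_0$. Let $\xi_e$ denote the standardized labels, and put $\beta=c/\sqrt{p_0(1-p_0)}$. The likelihood ratio is
$$\mathrm E_s\prod_{e=\{i,i'\}}(1+\beta s_is_{i'}\xi_e),$$
where the $s_i$ are fair signs and $e$ runs over the edges inside region $j$.

The second moment of this ratio is $\sum_F\beta^{2|F|}$, summed over the edge sets $F$ in which all degrees are even. Each such set is an edge-disjoint union of cycles. The sum is therefore at most $\exp(\sum_{\mathcal C}\beta^{2|\mathcal C|})$, where $\mathcal C$ runs over cycles. The expected number of cycles of length $k\ge2$ is at most $(\mathrm EW^2)^k$. Hence the exponent has mean at most $\sum_{k\ge2}(\beta^2\mathrm EW^2)^k$, which tends to zero with $c$, uniformly in $N$.

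For small $c$, Markov's inequality and the $\chi^2$ bound on total variation now show that the two instances are within distance $1/2$. Let $\Phi$ indicate that both points lie in region $1$. The two values of $a$ differ by $1/(2(K-1)^2)$. The testing argument of Section E gives a constant lower bound. ∎

### H. Proof of Theorem 4

Put $s=26/(c\mu^2)$. Let $W$ equal a constant $w_1\ge2s$ with probability $s/w_1$. Otherwise, let $W/s-1$ be standard exponential. Then $\bar w\le3s$, and $H(s\ell)\le\ell$ for $\ell\ge1$.

Apply Lemma 6 with $w_0=s$ and accuracy $c\mu^2/8$. The resulting constants do not depend on $w_1$. By (7), we can therefore choose $w_1$ so large that each vote $F_k(w_1)$ is wrong with probability at most $c\mu^2/16$.

With probability $1-o(1)$, the third quarter of the points contains at least $sN/(5w_1)$ points of weight $w_1$. Mark them with the votes $F_k(w_1)$. By Fact 1, they form new references of accuracy $c\mu^2/8$, with $B=1$ and $\omega\ge s/5$. For these references,
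$$\kappa s\ge s^2c^2\mu^4/320\ge2.$$

Apply Proposition 7(i) to the last quarter, with spacing $s$ and $L=\lceil\ln N\rceil$. It gives $b\le3K/N^2$ and $v\le CK$, for an absolute constant $C$. By Proposition 1, $\varepsilon_N\le C'\sqrt K/(\gamma\sqrt N)$ for large $N$, with $C'$ absolute. Since $n\le9s^2N/2$, the theorem follows. ∎
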